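# The Cost of Compiling Bayesian Network Classifiers of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network classifier can be analyzed by converting it into an Ordered Decision Diagram (ODD). Chan and Darwiche showed that a naive Bayes classifier with $n$ attributes of $b$ values has an ODD of size $O(b^{n/2})$, and asked for bounds on general classifiers in terms of treewidth. We determine the answer up to a polynomial factor. For networks of treewidth $w$ whose variables, hidden or observed, have at most $q$ values, the worst-case ODD size is $b^{(1-1/D)n}$, where $D=q^w+\max\{1,w-1\}$. We give an algorithm that attains this bound in size and time, and a matching lower bound that holds under every attribute order. For binary latent trees, this lowers the known exponent from $3/4$ to the optimal $2/3$. We also show that the exponent still approaches 1 exponentially fast in $w$ when arbitrary decomposable circuits are allowed, and that such circuits can have polynomial size if a small error is tolerated.

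## 1 Introduction

A Bayesian network with distribution $Pr$ becomes a classifier once we choose a class variable $C$, a value $c$, attributes $E_1,\ldots,E_n$, and a threshold $p$. The classifier $F$ maps an instance $\mathbf e$ to 1 if $Pr(c\mid\mathbf e)\ge p$, and to 0 otherwise. All other variables are *hidden*. In a diagnostic network, for example, the attributes are test results, and the hidden variables are the conditions that link a disease to those tests.

Classifying one instance is easy when the network has small treewidth. Questions about the whole classifier, such as whether new parameters change any decision, concern exponentially many instances. Chan and Darwiche [4] proposed answering them by converting the classifier into an ODD, and did so for naive Bayes classifiers in size $O(b^{n/2})$. As their ultimate goal, they named logical representations for general networks, with sizes bounded through measures such as treewidth. This raises three questions:

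- Does bounded treewidth guarantee an ODD that is exponentially smaller than $b^n$, even with hidden variables?
- If so, what is the best exponent?
- Can other tractable representations do much better?

Shih, Choi and Darwiche gave a bound of $O(b^{3n/4})$ for latent trees [15], and then an algorithm for general networks that exploits single variables splitting the attributes [16]. Zhang and Darwiche [18] recently gave a jointree-based compiler, whose worst-case size bound is still that of enumeration. Without hidden variables, Chubarian and Turán [6] obtained approximate ODDs of polynomial size. The known lower bounds concern linear threshold functions, that is, naive Bayes classifiers. They are $\Omega(2^{n/2})$ for a fixed order [10], $2^{\Omega(n^{1-\varepsilon})}$ for the best order [17], and $2^{\Omega(\sqrt n)}$ for decomposable circuits [7].

We settle the first two questions. Up to a polynomial factor, the worst-case size under the best attribute order is

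$$b^{(1-1/D)n},\qquad D=q^w+\max\{1,w-1\}.$$

Table 1 lists the first few exponents. To our knowledge, no exponent below 1 was previously known for any $w\ge2$.

| Treewidth | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Exponent | 2/3 | 4/5 | 9/10 | 18/19 | 35/36 |

Table 1: The optimal exponent when all variables are binary.

Section 2 counts the classifiers that can remain after some attributes have been observed, and Section 3 turns this count into an algorithm. Section 4 gives the matching lower bound, which is the hardest part of the result. Section 5 discusses applications, Section 6 addresses the third question, and Section 7 concludes. All proofs appear in Appendix A.

## 2 Classifiers of Bounded Treewidth

We fix integers $w\ge1$ and $2\le b\le q$. All asymptotic constants may depend on them. We consider networks with rational parameters in which the moral graph has treewidth at most $w$, every variable has at most $q$ values, and every attribute has at most $b$ values. We write

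$$r=q^w,\qquad k=\max\{2,w\},\qquad D=r+k-1.$$

The *score* of an instance is $g(\mathbf e)=Pr(c,\mathbf e)-p\,Pr(\mathbf e)$. Thus $F(\mathbf e)=1$ iff $g(\mathbf e)\ge0$, and we also use this rule when $Pr(\mathbf e)=0$.

### 2.1 Computing the Score

We first put the computation of the score into a form that controls both the size of each message and the number of messages combined at once.

**Definition 2.1** *A message tree is a rooted tree whose leaves are the attributes and whose internal nodes have between 2 and $k$ children. Each node $v$ has a message $\mathbf m_v\in\mathbb R^r$. The message of a leaf is a function of its attribute. The message of an internal node is a multilinear function of the messages of its children.*

**Theorem 2.1** *We can build in polynomial time a message tree such that the score is a linear function of the root message. The shape of the tree depends only on the network structure.*

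### 2.2 Counting Sub-Classifiers

Walk from the root to a leaf, always moving to a child with the most attributes below it. A *heavy-path order* lists the attributes so that those below each node of this path form a suffix.

Instantiating a prefix of an order leaves a *sub-classifier* on the remaining attributes. In [4], a sub-classifier is determined by the interval containing one number. Here it is determined by the cone containing a vector in $\mathbb R^r$, together with the values of some recently observed attributes.

**Theorem 2.2** *In a heavy-path order, for $1\le s<n$, there are $O(b^{(D-1)s})$ distinct sub-classifiers on the last $s$ attributes.*

The cones contribute $r-1$ to the coefficient $D-1$, and the remembered values contribute $k-1$. Section 4 will show that both contributions are unavoidable.

## 3 Converting a Classifier into an Ordered Decision Diagram

An *ODD* is a rooted acyclic graph with two sinks, labelled 0 and 1. Every other node tests an attribute and has one outgoing edge for each value, and all paths test attributes in a common order [3]. An instance is classified by the sink that it reaches.

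Algorithm 1 builds an ODD level by level, storing at each node one prefix that reaches it. Nothing is merged while more than $n/D$ attributes remain. Afterwards, prefixes are merged by a *key*, which consists of the remembered values and the location of the vector in a hyperplane arrangement. Prefixes with the same key have the same sub-classifier.

---

**Algorithm 1** COMPILE: returns an ODD for $F$.

```
choose a heavy-path order; create the root with the empty prefix
for s = n-1 down to 0 do
  start an empty cache
  for each node of the previous level, with prefix φ, do
    for each value e of the next attribute do
      if s = 0 then child ← the sink F(φ,e)
      else if s > n/D then child ← a new node with prefix (φ,e)
      else child ← the node cached under KEY(φ,e),
                   created with prefix (φ,e) if there is none
      add an edge labelled e from the node to child
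return the root
```

---

As in [4], we count arithmetic operations at unit cost.

**Theorem 3.1** *Algorithm 1 returns an ODD for $F$ with $O(b^{(1-1/D)n})$ nodes. It is deterministic, and its running time is $b^{(1-1/D)n}$ times a polynomial in the size of the network.*

## 4 A Matching Lower Bound

We now show that no algorithm and no ordering heuristic can improve this exponent.

**Theorem 4.1** *For all large $n$, there is a classifier of treewidth at most $w$, with $n$ attributes, for which every ODD under every attribute order has at least $b^{(1-1/D)n}/n^{O(1)}$ nodes. The network has $O(1)$ hidden variables, its binary class variable is a root, and its attributes are leaves. Its parameters are positive rationals with $n^{O(1)}$ bits.*

### 4.1 Building the Network

We describe the network through factors. Hidden variables take values in $\{0,\ldots,q-1\}$. A *register* is a tuple of $w$ hidden variables, whose state we read as a number in $\{0,\ldots,r-1\}$. We use four components.

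- A *port* is a register to which attributes will be attached.
- A *wire* joins two registers by a sufficiently large constant number of steps. Each step replaces one variable of the current register by a new one, cycling through the $w$ positions. It carries a factor over the $w+1$ variables involved.
- A *plain hub* is a register at which several wires end.
- A *wide hub* has variables $H_0,\ldots,H_w$ and a factor $\Phi$ over them. One wire ends at each register $S_i$, obtained by omitting $H_i$.

If $w\le2$, we wire $D=r+1$ ports to one plain hub. If $w\ge3$, we form a path consisting of a wide hub, $r-w-1$ plain hubs, and another wide hub. The path enters each wide hub at $S_0$, and the registers $S_1,\ldots,S_w$ are wired to ports. Each plain hub is wired to one port. This gives $2w+r-w-1=D$ ports.

Let $\psi(\mathbf h)$ be the product of all these factors, and let $a_t(\mathbf h)$ be the state of port $t$. Let $\kappa(\mathbf h)$ be a function of the leading digit of port 1. A setting of these parameters is *admissible* if all factor entries are positive and $|\kappa|<1/2$.

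Each attribute $E_i$ takes values in $\{0,\ldots,b-1\}$, and has a port $t(i)$ and a real weight $\theta_i$. We define

$$Pr(C,\mathbf h,\mathbf e)\ \propto\ \big(\tfrac12\pm\kappa(\mathbf h)\big)\,\psi(\mathbf h)\prod_i\exp\big(\theta_ie_i\,a_{t(i)}(\mathbf h)\big),$$

with the plus sign for $C=c$.

The hubs, ports and factor scopes form a tree decomposition of width $w$. Hence $Pr$ factorizes over a chordal graph with cliques of size at most $w+1$. Orient this graph by a perfect ordering that begins with $C$ and ends with the attributes. The result is a Bayesian network for $Pr$ with that moral graph. For $w=1$, it is a latent tree.

With threshold $1/2$, we have $F(\mathbf e)=1$ iff $G(\sigma(\mathbf e))\ge0$, where

$$G(\sigma)=\sum_{\mathbf h}\kappa(\mathbf h)\psi(\mathbf h)\exp\Big(\sum_{t=1}^D\sigma_ta_t(\mathbf h)\Big),\qquad \sigma_t(\mathbf e)=\sum_{i:\,t(i)=t}\theta_ie_i. \tag{1}$$

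### 4.2 Distinguishing Prefixes

We will attach about $n/D$ attributes to each port. Whatever the order, when slightly more than $n/D$ attributes remain, they must involve two ports. Our first observation is that two ports suffice to probe the decision boundary in $D$ independent directions.

**Lemma 4.2** *There are an admissible setting and a number $\eta>0$ such that, for any two ports $L\ne L'$, some points $\sigma^1,\ldots,\sigma^D\in\mathbb R^D$ satisfy the following:*

1. *$G(\sigma^j)=0$ for every $j$.*
2. *Each $\sigma^j-\sigma^1$ lies in $\eta\mathbb Z^D$ and is zero outside coordinates $L,L'$.*
3. *The matrix $J$ with rows $J_j=\nabla G(\sigma^j)$ is invertible and has no zero entry.*

We will choose weights extremely close to $\eta$. A constant number of remaining attributes can then steer $\sigma$ close to any $\sigma^j$, where the classifier behaves like a linear threshold function. The other remaining attributes measure the offset of that function. Together, the $D$ offsets reveal the contribution of the prefix to every port.

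Our second observation ensures that this measurement is accurate whichever attributes remain.

**Lemma 4.3** *Fix $\gamma,K>0$, and let $P\ge2^{\gamma n}$ be prime. Consider at most $2^n$ sets, each of the form $S\subseteq\{0,\ldots,b-1\}^B$ for some $B\subseteq\{1,\ldots,n\}$, with $|S|\ge nP$ and $|S|\ge n^{-K}b^{|B|}$. With probability $1-o(1)$, a uniform $u\in\mathbb Z_P^n$ has the following property for all these sets at once: if $x$ is uniform in $S$, then $u\cdot x\bmod P$ is within total variation distance $n^{-1/2}$ of uniform.*

## 5 Applications

The order used by Algorithm 1 does not depend on the parameters. Two parameterizations of one structure therefore yield ODDs with a common order, which can be compared by reducing them [3]. So we can decide, within the time bound of Theorem 3.1, whether changing any number of CPTs changes any decision. The same bound covers counting the positive instances.

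For latent trees, the optimal exponent is $q/(q+1)$. With binary hidden variables this is $2/3$, improving the $3/4$ of [15]. Theorem 4.1 also shows that the bound in [15] needs a restriction on the hidden variables: if they may have $b\ge4$ values, the exponent is at least $4/5$.

## 6 Extending the Framework

**Beyond decision diagrams** A *DNNF* is a circuit of AND and OR gates over literals in which the inputs of each AND gate share no variable [8]. DNNFs include ODDs, free decision diagrams and sentential decision diagrams. They too approach the cost of enumeration as the treewidth grows.

**Theorem 6.1** *Let $b=2$, and let $N\ge1$ satisfy $2N^2+2N+1\le q^w$. For all large $n$, some classifier of treewidth at most $w$ requires DNNFs of size $\Omega(2^{(1-8/N)n}/n^3)$.*

The best exponent for DNNFs therefore lies between $1-O(q^{-w/2})$ and $1-1/D$, with an absolute implied constant. The proof combines a sphere construction in the style of Behrend [1] with an argument of Gashkov and Sergeev [9, 12].

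**Approximate representations** The situation changes if we tolerate errors on unlikely instances. A DNNF is *deterministic* if the inputs of each OR gate are mutually exclusive.

**Theorem 6.2** *Given $0<\varepsilon<1$, a randomized algorithm builds a deterministic DNNF of size $(n/\varepsilon)^{O(kr)}$, in time polynomial in $1/\varepsilon$ and the size of the network. With probability at least $2/3$, the instances on which it differs from $F$ have total probability at most $\varepsilon$ under $Pr$.*

Unlike [6], this result allows hidden variables, although its error is additive and its output is not an ODD. It compresses messages by testing them on samples, an idea from one-way communication complexity [13].

## 7 Conclusion

We have determined, up to a polynomial factor, the worst-case size and time needed to convert a Bayesian network classifier of bounded treewidth into an ODD. Bounded treewidth always gives an exponential saving over enumeration. The saving in the exponent decays exponentially with the treewidth, even for DNNFs, while approximate compilation takes polynomial time. The exact exponent for DNNFs remains open.

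## A Proofs

**Proof of Theorem 2.1** The score is the sum, over all variables, of the product of the CPTs, the factor $[C=c]-p$, and the indicators $[E_i=e_i]$. Run variable elimination with an order of width at most $w$, found by [2]. Call a factor *active* if it is an indicator or was computed from an active factor. Every active factor has at most $w$ variables, and hence at most $r$ entries.

When a variable $X$ is eliminated, the factors mentioning it lie in a cluster $Q$ of at most $w+1$ variables. At most $w$ subsets of $Q$ contain $X$ and have size $\min\{w,|Q|\}$, and each of the active factors fits in one of them. Within each subset, multiply the active factors two at a time. Then use one node, with at most $w$ children, to multiply these products by the inactive factors and sum out $X$.

At the end, multiply the remaining active scalars two at a time. All these operations are multilinear in the active factors. Pad the messages with zeros, and absorb each node with a single child into that child. □

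**Proof of Theorem 2.2** Let $v$ be the highest node of the heavy path whose attributes are all among the last $s$, and let $u$ be its parent. The attributes below $u$ form a suffix longer than $s$. Split an instance into $(z,x,y)$, where $z$ instantiates the attributes outside $u$ and $y$ instantiates the last $s$.

The attributes of $x$ lie below the siblings of $v$. There are at most $k-1$ siblings, and none has more attributes than $v$. So $x$ has at most $b^{(k-1)s}$ values.

By multilinearity,

$$g(z,x,y)=\mathbf o(z)\cdot\mathbf m_u(x,y) \tag{2}$$

for some $\mathbf o(z)\in\mathbb R^r$. For fixed $x$, the sub-classifier is determined by the signs of at most $b^s$ linear forms at $\mathbf o(z)$. An arrangement of $N$ hyperplanes through the origin of $\mathbb R^r$ has $O(N^{r-1})$ faces. The total is thus $O(b^{(k-1)s}b^{(r-1)s})=O(b^{(D-1)s})$. □

**Proof of Theorem 3.1** We use the point location result of [5]. For fixed $d$, any $N$ hyperplanes in $\mathbb R^d$ can be preprocessed deterministically in time $O(N^d+N\log N)$. This partitions space into $O(N^d)$ simplices whose interiors meet no hyperplane, and a simplex containing a query point can be found in time $O(\log N)$.

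Use the notation of (2). Prefixes with $\mathbf o(z)=0$ receive a special key. Otherwise, scale $\mathbf o(z)$ to a point $\hat{\mathbf o}$ on one of the $2r$ facets of $[-1,1]^r$.

Since the parameters are rational, we can compute $\delta>0$ such that every nonzero value of $\hat{\mathbf o}\cdot\mathbf m_u(x,y)$ exceeds $2\delta$ in absolute value. For each $x$ and each facet, preprocess the hyperplanes $\hat{\mathbf o}\cdot\mathbf m_u(x,y)=-\delta$ in dimension $r-1$. No query lies on one of them, and the gap permits perturbing them into general position.

The key consists of $x$, the facet and the simplex. It determines the sub-classifier, so the ODD is correct.

For $s\le n/D$, there are $O(b^{(D-1)s})$ keys, and the preprocessing time is within a polynomial factor of this bound. For $s>n/D$, the level has at most $b^{n-s}$ nodes. Both geometric series sum to $O(b^{(1-1/D)n})$, and each edge takes polynomial time. □

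**Proof of Lemma 4.2** We first allow arbitrary real parameters, and return to admissible ones in Step 4.

*Step 1: wires.* Summing out the interior of a wire gives an $r\times r$ transfer matrix. A step at position $i$ can realize any matrix supported on pairs of states that agree outside position $i$. These include all diagonal matrices, as well as the transpositions and elementary row additions between such states.

The transpositions generate all permutations. So, by Gaussian elimination, a long enough wire realizes every real matrix. It realizes every permutation matrix with nonnegative factors.

If $\Phi=[H_0+\cdots+H_w\equiv0\bmod q]$, the states of $S_0,\ldots,S_w$ determine one another. After absorbing permutations into its wires, the wide hub then acts as a plain hub. We call this *flattening* the hub.

*Step 2: the other ports.* Fix $L,L'$, and put $\sigma_t=0$ for all other $t$. On this plane, $G,\partial_1G,\ldots,\partial_DG$ are polynomials $f,f_1,\ldots,f_D$ in $z=\exp\sigma_L$ and $z'=\exp\sigma_{L'}$. They have degree at most $r-1$ in each variable, and we identify them with their coefficient matrices.

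Take $\kappa\equiv1$, and let $U,V$ be the transfer matrices of the wires of $L,L'$. Let $M$ be the matrix, indexed by the states of the hub ends of these wires, obtained by summing out the rest of the network. Let $M_t$ be its derivative in $\sigma_t$. With $\Delta=\mathrm{diag}(0,\ldots,r-1)$, we have

$$f=UMV,\qquad f_L=\Delta UMV,\qquad f_{L'}=UMV\Delta,\qquad f_t=UM_tV\quad(t\ne L,L').$$

Another port $t$, whose wire has matrix $T$, delivers to its hub the vector $T\mathbf 1$, with derivative $T\Delta\mathbf 1$. Since $\mathbf 1$ and $\Delta\mathbf 1$ are independent, we can make $T\mathbf 1=\mathbf 1$ and make $T\Delta\mathbf 1$ any vector $u_t$.

We claim that $M$ can be made invertible with the $D-1$ matrices $M,M_t$ linearly independent. There are three cases.

- *$w\le2$.* Here $M=I$ and $M_t=\mathrm{diag}(u_t)$. Choose the $r-1$ vectors $u_t$ to form a basis together with $\mathbf 1$.

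- *$w\ge3$, and $L,L'$ are on different hubs.* Flatten both wide hubs. Give one path wire between $L$ and $L'$ the invertible matrix $W=I+\mathbf 1\mathbf 1^{\top}$, and give the other path wires the identity. Then $M=W$, and $M_t$ is $\mathrm{diag}(u_t)W$ or $W\mathrm{diag}(u_t)$, according to the side of $t$.

  Each side has at most $D-w=r-1$ ports, so we can choose its vectors $u_t$ to be independent together with $\mathbf 1$. As $W$ has no zero entry, a linear relation gives $\alpha+\phi(a)+\phi'(a')=0$ for all states $a,a'$, where $\phi,\phi'$ are combinations of the $u_t$ on the two sides. Then $\phi$ and $\phi'$ are constant, so the relation is trivial.

- *$w\ge3$, and $L,L'$ are on the same wide hub,* say at $S_1,S_2$. Give this hub the factor $\Phi=1+[H_1=H_2]$, flatten the other, and give all path wires the identity. Up to reordering, $M$ is block diagonal with $q\times q$ blocks $I+\mathbf 1\mathbf 1^{\top}$, so it is invertible. Its nonzero entries correspond to the instantiations of $H_0,\ldots,H_w$, and $M_t$ multiplies these entries by $u_t$.

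  The $r-1$ ports away from this hub act through $S_0$. Choose their $u_t$ to form, with $\mathbf 1$, a basis of the functions of $H_1,\ldots,H_w$. For the port at $S_i$, where $3\le i\le w$, choose the integer product $H_0H_{i-1}$. No nontrivial combination of these products is free of $H_0$, so the claim holds.

*Step 3: generic properties.* Consider two properties:

(A) $f,f_1,\ldots,f_D$ are linearly independent.

(B) $f$ is irreducible over $\mathbb C$ and has degree exactly $r-1$ in each variable.

For invertible $U,V$, property (A) asks that $M$, the $M_t$, $(U^{-1}\Delta U)M$ and $M(V\Delta V^{-1})$ be independent. The conjugates of $\Delta$ span all $r\times r$ matrices. Indeed, permuting its diagonal spans the diagonal matrices, and adding one off-diagonal entry to $\Delta$ gives a conjugate. Since $M$ is invertible and $D+1\le r^2$, we can choose $U$, and then $V$, to obtain (A).

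Separately, we can choose $U,V$ so that $f=z^{r-1}+z'^{\,r-1}+1$, which satisfies (B) by Eisenstein's criterion.

Failure of (A) is the vanishing of certain minors. Failure of (B) means that the bihomogenization of $f$, of bidegree $(r-1,r-1)$, is zero or reducible, which is also a Zariski-closed condition. All coefficients are polynomials in the parameters. Hence (A) and (B) hold for all pairs $L,L'$ outside a nowhere dense set of parameters.

*Step 4: admissibility.* Flatten the wide hubs and use permutation wires so that all ports share one state. Let $\kappa=-1/4$ when the leading digit is 0, and $\kappa=1/4$ otherwise. For every pair of ports, $f(z,1)$ then has a negative constant term and a positive leading coefficient. So $f$ takes both signs on the positive quadrant.

This persists under small perturbations, and therefore on a nonempty open set of admissible settings. Fix one that also satisfies (A) and (B).

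*Step 5: the points.* A finite set cannot disconnect the quadrant, so $f$ has infinitely many zeros there. By (A), a nontrivial combination of $f_1,\ldots,f_D$ is not a scalar multiple of $f$. By (B) and the degree bounds, it is then coprime to $f$. By Bézout's theorem, it vanishes at only finitely many zeros of $f$.

We can therefore choose zeros $\tilde\sigma^1,\ldots,\tilde\sigma^D$ of $G$ in the plane one at a time, so that each gradient has no zero entry and is outside the span of the earlier ones.

Finally, consider the equations $G(\sigma+d^j)=0$ for $j=1,\ldots,D$. They hold at $\sigma=0$ and $d^j=\tilde\sigma^j$, where their Jacobian in $\sigma$ is invertible. Now let $d^j$ be a nearest point of $\eta\mathbb Z^D$ to $\tilde\sigma^j$. For every small enough $\eta$, the implicit function theorem gives a solution $\sigma$ near 0. The points $\sigma^j=\sigma+d^j$ satisfy conditions 1 and 2, and condition 3 holds by continuity. One $\eta$ serves all pairs. □

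**Proof of Lemma 4.3** We bound the collision probability, as in the leftover hash lemma [11], and use a high moment to handle all the sets at once.

Call a nonzero $d\in\{-(b-1),\ldots,b-1\}^n$ *short* if it has fewer than $\alpha n$ nonzero entries, and *long* otherwise. Choose $\alpha>0$ so that there are at most $2^{\gamma n/2}$ short vectors. With probability $1-o(1)$, none of them satisfies $u\cdot d\equiv0\pmod P$.

Fix $S$ and $B$, and note that $b^{|B|}\ge P$, so $|B|=\Omega(n)$. For independent uniform $x,x'\in\{0,\ldots,b-1\}^B$, define

$$\nu(d)=\mathbb P[x-x'=d],\qquad \omega(d)=P\cdot\mathbb P[x-x'=d,\ x,x'\in S]\le P\nu(d).$$

For long $d$, we have $\omega(d)\le Pb^{-|B|}(1-1/b)^{\alpha n}\le\beta^n$, where $\beta=(1-1/b)^\alpha<1$. Put

$$Y=\sum_{d\text{ long}}\omega(d)\big([u\cdot d\equiv0]-1/P\big).$$

Let $\pi$ be the collision probability of $u\cdot x$ for $x$ uniform in $S$. If no short vector vanishes, then

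$$P\pi-1\le P/|S|+n^{2K}|Y|.$$

The total variation distance is at most $\frac12\sqrt{P\pi-1}$, so it suffices to have $|Y|\le n^{-2K-1}$. By Markov's inequality and a union bound over the $2^n$ sets, it is enough to prove $\mathbb E\,Y^{t^2}=O(4^{-n})$ for some even constant $t$.

Expand this moment over tuples $(d^1,\ldots,d^{t^2})$. For large $n$, the prime $P$ exceeds the absolute values of all minors of such a tuple. Thus linear dependence is the same over $\mathbb Q$ and $\mathbb Z_P$. If some $d^j$ is outside the span of the others, then $u\cdot d^j$ is uniform and independent of the others, and the term vanishes.

For each remaining tuple, choose a basis among its vectors, with index set $I$ of size $\rho<t^2$. The values $u\cdot d^j$ for $j\in I$ are independent, and each centered indicator has mean absolute value at most $2/P$. So the absolute value of the term is at most

$$2^\rho\,\beta^{n(t^2-\rho)}\prod_{j\in I}\nu(d^j).$$

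By Cramer's rule, the coefficients expressing the other vectors in this basis lie in a finite set depending only on $b$ and $t$. There are thus $O(1)$ choices for $I$ and these coefficients. Fix one choice, and sum over the basis vectors.

- If $t^2-\rho\ge t$, the sum is $O(\beta^{nt})$.

- Otherwise, $\rho>t^2-t$. Every basis vector occurs in the expansion of some non-basis vector, since it lies in the span of the others. Hence some non-basis vector has at least $t$ nonzero coefficients.

  The Kolmogorov–Rogozin inequality [14] implies that a sum of at least $t$ independent variables, each with atoms of mass at most $1/2$, has atoms of mass $O(t^{-1/2})$. Draw the basis vectors independently from $\nu$. Each coordinate of that non-basis vector then lies in $\{-(b-1),\ldots,b-1\}$ with probability at most $c_b/\sqrt t$, where $c_b$ depends only on $b$. The coordinates are independent, so the sum is $O((c_b/\sqrt t)^{|B|})$.

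For a large enough constant $t$, both bounds are $O(4^{-n})$. □

**Proof of Theorem 4.1** Fix the setting and the number $\eta$ from Lemma 4.2, together with the points $\sigma^j$ and matrix $J$ for every pair of ports. These do not depend on $n$. Let the integer $R\ge1$ bound the absolute values of the entries of all vectors $(\sigma^j-\sigma^1)/\eta$. Put $\varepsilon=b^{-2n}$.

*Step 1: the attributes.* We first add $O(\log n)$ *control* attributes. Take each pair of ports, each port $t$, and each number $\chi$ among

$$\sigma^1_t,\quad \eta,\quad \varepsilon(J^{-1})_{t1},\ \ldots,\ \varepsilon(J^{-1})_{tD}.$$

Attach to port $t$ attributes with weights $\pm2^i\chi$ for $0\le i\le4\log_2n$. By setting the controls to 0 or 1, we can make their total contribution to $\sigma$ equal to

$$\sigma^1-\eta v-\varepsilon J^{-1}\lambda, \tag{3}$$

for any pair of ports and any $v,\lambda\in\mathbb Z^D$ with entries of absolute value at most $n^4$.

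Next attach $m=n/D-O(\log n)$ *data* attributes to each port. Fewer than $D$ attributes are left over, and we give them weight 0 and fix their values. Data attribute $i$ has weight $\theta_i=\eta+\varepsilon\xi_i$, where the $\xi_i$ are independent and uniform in $[0,n^2]$. For an instantiation $x$ of some data attributes, define $\ell(x)\in\mathbb R^D$ by

$$\ell_t(x)=\sum_{i:\,t(i)=t}\xi_ix_i.$$

*Step 2: choosing the weights.* Let $P$ be a prime between $b^mn^{-D-3}$ and twice that number. For a set $B$ of data attributes, group its instantiations by the sum of their values at each port, and let $S_B$ be a largest group. Then $|S_B|\ge b^{|B|}/(bn)^D$. So the sets $S_B$ with $|B|\ge m$ satisfy the hypotheses of Lemma 4.3.

For each pair of ports and each row $j$, let

$$u^j_i=\big\lfloor P\cdot\mathrm{frac}(J_{j,t(i)}\,\xi_i)\big\rfloor.$$

The entries of $J$ are nonzero constants. Hence each $u^j_i$ is within total variation distance $O(n^{-2})$ of uniform, and the vector $u^j$ is within $O(1/n)$. There are $O(1)$ such vectors, so with probability $1-o(1)$ we have:

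(I) For every $u^j$ and every $B$ with $|B|\ge m$, the distribution of $u^j\cdot x\bmod P$ over $x\in S_B$ is within $n^{-1/2}$ of uniform.

Now put $\tau=n^2/P$. With $d$ ranging over $\{-(b-1),\ldots,b-1\}^m$, indexed by the data attributes of port $t$, define

$$\Gamma_t=\sum_d\big[\,|\xi\cdot d|\le\tau\,\big]\prod_i(1-|d_i|/b).$$

The products sum to $b^m$, and for $d\ne0$ the indicator has expectation at most $2/P$. So $\mathbb E\,\Gamma_t\le1+2n^{D+3}$, and with probability $1-o(1)$ every $\Gamma_t$ is at most $n^{D+4}$.

On a set $A$, exactly $b^{|A|}\prod_i(1-|d_i|/b)$ ordered pairs of instantiations have difference $d$. Summing over $d$, port by port, gives:

(II) For every set $A$ of data attributes, at most $b^{|A|}\prod_t\Gamma_t\le b^{|A|}n^{O(1)}$ ordered pairs of instantiations satisfy $\|\ell(x)-\ell(x')\|_\infty\le\tau$.

Fix weights satisfying (I) and (II). This defines the classifier.

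*Step 3: cutting an order.* Take any ODD for it. Cut its order so that exactly $m+2RD$ data attributes follow the cut. The port with the most of them has at least $2R$. It has at most $m$, so another port also has at least $2R$. Call these ports $L,L'$, and use their points $\sigma^j$ and matrix $J$.

Reserve $2R$ attributes after the cut in each of $L,L'$ as *selectors*. Let $B$ be the other data attributes after the cut, and let $A$ be the data attributes before it. Then $|B|\ge m$ and $|A|=(D-1)m-2RD\ge m$.

For each $j$, choose a selector instantiation $\zeta^j$ whose sum at port $t\in\{L,L'\}$ is $R+(\sigma^j_t-\sigma^1_t)/\eta$. For $x\in S_A$ and $y\in S_B$, the port sums of $(x,y,\zeta^j)$ are $v+(\sigma^j-\sigma^1)/\eta$, for a fixed integer vector $v$. With the controls set as in (3), we get

$$\sigma=\sigma^j+\varepsilon\big(\ell(x,y,\zeta^j)-J^{-1}\lambda\big).$$

Since $G(\sigma^j)=0$, Taylor's theorem gives

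$$G(\sigma)/\varepsilon=J_j\cdot\ell(x,y,\zeta^j)-\lambda_j+O(\varepsilon n^8). \tag{4}$$

For large $n$, the error is less than $1/(2P)$.

*Step 4: finding many prefixes near the boundary.* Call $x\in S_A$ *good* if, for every $j$, some $y^j\in S_B$ satisfies $u^j\cdot(x,y^j,\zeta^j)\equiv1\pmod P$.

By (I) for $B$, the values $u^j\cdot y$ miss at most a fraction $n^{-1/2}$ of the residues. By (I) for $A$, at most a fraction $2n^{-1/2}$ of $S_A$ fails for a given $j$. Hence at least half of $S_A$ is good.

Each rounding in the definition of $u^j$ loses less than 1. So for good $x$ there are integers $\lambda_j(x)=O(n^3)$ with

$$1/P\ \le\ J_j\cdot\ell(x,y^j,\zeta^j)-\lambda_j(x)\ \le\ bn/P. \tag{5}$$

There are only $n^{O(1)}$ possible vectors $\lambda(x)$. Therefore some set $X$ of at least $b^{|A|}/n^{O(1)}$ good prefixes shares one vector $\lambda$. Fix the controls, wherever they occur in the order, according to this $\lambda$.

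*Step 5: counting nodes.* Suppose that $x,x'\in X$ satisfy $J_j\cdot(\ell(x)-\ell(x'))\ge(bn+1)/P$ for some $j$. Use the completion $(y^j,\zeta^j)$ belonging to $x$. By (4) and (5), it gives $G\ge\varepsilon/(2P)$ with $x$, and $G\le-\varepsilon/(2P)$ with $x'$. So $x$ and $x'$ reach different nodes after the cut.

By symmetry, two members of $X$ that reach the same node satisfy $\|J(\ell(x)-\ell(x'))\|_\infty<(bn+1)/P$. As $J$ is a fixed invertible matrix, this gives $\|\ell(x)-\ell(x')\|_\infty\le\tau$ for large $n$. By (II) and the Cauchy–Schwarz inequality, the number of nodes is at least

$$\frac{|X|^2}{b^{|A|}\,n^{O(1)}}\ \ge\ \frac{b^{|A|}}{n^{O(1)}}\ \ge\ \frac{b^{(1-1/D)n}}{n^{O(1)}}.$$

Finally, the argument used only instances with $|G|\ge\varepsilon/(2P)$. All factor entries lie between $\exp(-O(n^4))$ and $\exp(O(n^4))$, and (1) has $O(1)$ terms. Rounding the entries and $\kappa$ to polynomially many bits therefore preserves positivity and all these signs. The resulting CPTs also have polynomially many bits. □

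**Proof of Theorem 6.1** We may assume $N>8$. Let $Q=2^{\lceil4n/N\rceil}$, and draw $U$ uniformly from $\{1,\ldots,Q\}^{N\times n}$.

Fix $3N$ independent vectors in $\{-1,0,1\}^n$, and let them be the columns of a matrix $Z$. The rows of $UZ$ are independent random vectors. Each lies in a given subspace of dimension at most $N/2$ with probability at most $Q^{-5N/2}$, since this imposes at least $5N/2$ independent linear equations on a row of $U$.

If $UZ$ has rank at most $N/2$, then at least $N/2$ rows lie in the span of the earlier ones. This has probability at most $2^NQ^{-5N^2/4}\le2^N32^{-Nn}$. There are at most $27^{Nn}$ choices of $Z$, so we can fix $U$ such that every $UZ$ has rank greater than $N/2$.

Let $R$ be the most frequent value of $\|U\mathbf e\|^2$ on $\{0,1\}^n$, and let $S$ be the set of instances attaining it. Then $|S|=\Omega(2^{(1-8/N)n}/n^2)$.

*The set $S$ has no large rectangle.* Put $T=2^{3N}$. Suppose that $X\times Y\subseteq S$ for some partition of the attributes, with $|X|,|Y|\ge T$. Expanding the squared norms gives $U(x-x')\perp U(y-y')$ for all $x,x'\in X$ and $y,y'\in Y$. Both sets have affine dimension at least $3N$. So we obtain two orthogonal subspaces of $\mathbb R^N$ of dimension greater than $N/2$, a contradiction.

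*The set $S$ needs a large DNNF.* At the cost of a factor $O(n)$, make a DNNF for $S$ smooth, with fan-in two and with all variables at the output. The *contexts* of a gate are the instantiations of the other variables that extend all of its models to members of $S$. A gate with at least $T$ models has fewer than $T$ contexts.

For $\mathbf e\in S$, descend an accepting proof tree to a gate with at least $T$ models whose children in that tree each have fewer than $T$. By decomposability, the outside part of $\mathbf e$ is a context of this gate. The inside part has at most $T^2$ possibilities at an AND gate, and at most $2T$ at an OR gate. Each gate thus accounts for at most $T^3=O(1)$ members of $S$, which proves the size bound.

*The set $S$ is accepted by a classifier.* Write $v=U\mathbf e$. For small $\delta>0$, the expression

$$\frac12-\Big(\sum_{j=1}^N\frac{\exp(\delta v_j)+\exp(-\delta v_j)-2}{\delta^2}-R\Big)^2$$

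is positive on $S$ and negative elsewhere, because the sum tends to the integer $\|v\|^2$. It equals $\sum_z\kappa_z\exp(\delta z^{\top}U\mathbf e)$, where $z$ ranges over the $2N^2+2N+1$ integer vectors with $\|z\|_1\le2$.

Scale so that $|\kappa_z|<1/2$. Assign these vectors to distinct states of one register, and give any unused state $z=0$ and coefficient 0. Let $Pr$ be proportional to $(\frac12\pm\kappa_z)\exp(\delta z^{\top}U\mathbf e)$. The class and the attributes are independent given the register, so the treewidth is at most $w$. With threshold $1/2$, the classifier accepts exactly $S$. □

**Proof of Theorem 6.2** Repeat the construction of Theorem 2.1 with $[C=c]-p$ replaced by 1. This computes $Pr(\mathbf e)$ on the same tree with nonnegative coefficients. So if $x$ instantiates the attributes below a node $v$, and $y$ instantiates the others, then

$$Pr(x,y)=\sum_a\phi_a(x)\mu_a(y). \tag{6}$$

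There are at most $r$ terms, each $\phi_a$ is nonnegative, and each $\mu_a$ is a distribution. We can sample $\mu_a$ one attribute at a time, since its marginals are obtained by summing leaf messages.

Process the tree bottom-up, mapping the instantiations below each node to *representatives*. At a leaf, each value represents itself. At any stage, an instance is *rewritten* by replacing its part below each maximal processed node with the representative.

At an internal node $v$, the *candidates* are the concatenations of representatives of its children. Draw $T$ samples from each $\mu_a$ and rewrite them. Group the candidates by the values of $F$ on these completions, and keep one representative per group. Each completion defines a linear form in $\mathbf m_v$. Hence every node has $O(T^{r-1})$ representatives and $O(T^{k(r-1)})$ candidates.

Let $\delta=\varepsilon/n$. Suppose that two candidates disagree with probability greater than $\delta$ on a rewritten sample from some $\mu_a$. They are then grouped together with probability at most $\exp(-\delta T)$. For a suitable $T=O(\delta^{-1}\log(2/\delta))$, a union bound shows that no such pair is grouped at any node, with probability at least $2/3$.

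In that event, by (6), processing one node changes the value of $F$ on the rewritten instance with probability at most $\delta$. There are fewer than $n$ internal nodes, so the total error is at most $\varepsilon$.

For each representative, create an OR over the candidates mapped to it, where each candidate is an AND of gates of the children. The output is the OR of the positive representatives at the root. This is a deterministic DNNF of size $O(nT^{k(r-1)})$. □
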